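# Holomorphy of parametric diffusion on graphs via divided differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for polynomial surrogates of diffusion on graphs rest on a theorem of D'Inverno, Ajavon and Brugiapaglia: the parameter-to-solution map extends holomorphically, and the extension obeys an exponential bound. The published proof derives holomorphy from a general lemma on Volterra equations and proves the bound separately. We show that the estimate behind the bound already gives holomorphy, because the divided differences of the solution solve a linear system to which the same estimate applies. The proof uses no iteration, series or variational equation, and no convergence theorem for holomorphic functions. It yields the full theorem with the exponent halved, which is optimal.

**Keywords:** diffusion on graphs · holomorphic regularity · divided differences · sparse polynomial approximation

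**Mathematics Subject Classification:** 34A30 · 34B45 · 41A10

## 1 Introduction

Sparse polynomials approximate a function of many parameters efficiently when it has a bounded holomorphic extension to a complex neighborhood of the parametric domain; see, e.g., [1]. D'Inverno, Ajavon and Brugiapaglia established this property for diffusion on graphs with community structure [2, Theorem 1]. From it they derived convergence rates for least squares and compressed sensing. Their proof obtains holomorphy from a lemma on nonlinear Volterra equations [1, Lemma 4.3], based on [3], and obtains the bound from an energy estimate.

Holomorphic dependence on parameters is a classical subject. For linear systems, the simplest proof we know of expands the solution in the *Peano–Baker series* [4], checks that every term is holomorphic, and passes to the limit; see [5, Lemma 5.1] for a recent instance. Another standard route, associated with Gronwall [6], solves the *variational equation* for a candidate derivative and estimates the remainder. In both cases one builds a new object and then proves that it approximates the solution.

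This construction can be avoided by comparing the solution with itself at three parameter values. The tools are not new. The product rule for divided differences is due to Popoviciu and Steffensen, its triangular matrix form to Opitz, and their contour integral representation to Frobenius; see [7, Sections 4 and 9]. Block triangular systems are used to compute derivatives and integrals of propagators in [8, 9]. The idea of deducing analyticity from bounds at block triangular arguments comes from noncommutative function theory [10, Chapter 7], [11], and Hindmarsh [12] deduced analyticity from three-point inequalities. Our contribution is to combine these ideas into a proof of holomorphic dependence, which we have not seen done elsewhere.

### 1.1 Main contributions

1. We prove [2, Theorem 1] by applying one elementary inequality twice. Applied to the solution, it gives the bound. Applied to the divided differences of the solution, it gives holomorphy (Theorem 1).
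2. The proof needs no community structure, symmetry or sign condition. It also replaces the factor 2 in the exponent by 1, which cannot be lowered (Example 1).

### 1.2 Outline

Section 2 fixes the setting. Section 3 contains the theorem and its proof. Section 4 compares the proof with the existing ones, and Section 5 concludes.

## 2 Parametric diffusion on graphs

Throughout, $\|\cdot\|$ denotes the Euclidean norm of a vector and the induced norm $\|\cdot\|_{2\to2}$ of a matrix.

### 2.1 Diffusion on graphs

Fix a finite set of nodes $V$, a final time $T>0$, an initial state $u_0\in\mathbb C^{|V|}$ and a continuous weighted adjacency matrix $W:[0,T]\to\mathbb R^{|V|\times|V|}$. A continuous diffusivity matrix $C:[0,T]\to\mathbb C^{|V|\times|V|}$ determines the problem

$$
\dot u(t)=M(t)u(t),\quad u(0)=u_0,\qquad\text{where}\quad M_{ij}=C_{ij}W_{ij}-\delta_{ij}\sum_{k\in V}C_{ik}W_{ik}. \tag{1}
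$$

Like every linear initial value problem with continuous coefficients, (1) has exactly one $C^1$ solution on $[0,T]$ [3]. This fact involves no parameter, and we use it only to define the solution map.

### 2.2 Holomorphic regularity

We adopt the definition used in [2].

**Definition 1 (Holomorphic function).** A vector- or matrix-valued function $g$ on an open set $\mathcal O\subseteq\mathbb C^d$ is *holomorphic* if, for all $z\in\mathcal O$ and $j\in\{1,\dots,d\}$, the quotient $(g(z+he_j)-g(z))/h$ converges as $h\to0$ in $\mathbb C$.

Now let the diffusivity $C(t,y)$ depend on a parameter $y\in\mathcal U=[-1,1]^d$.

**Assumption 1 (Holomorphic extension).** For some compact $\mathcal K\subset\mathbb C^d$ containing $\mathcal U$, the map $C$ has a continuous extension $\tilde C$ to $[0,T]\times\mathcal K$ such that each $\tilde C(t,\cdot)$ is holomorphic in the interior $\mathring{\mathcal K}$.

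This is [2, Assumption 2] without the requirement that $C$ be symmetric and constant on community blocks.

Let $\tilde M(t,z)$ and $\tilde u(t,z)$ be the matrix and the solution in (1) for the diffusivity $\tilde C(\cdot,z)$. The formula for $M$ is linear in $C$, so $\tilde M$ is continuous on $[0,T]\times\mathcal K$ and holomorphic in $z\in\mathring{\mathcal K}$. We set

$$
L:=\max_{[0,T]\times\mathcal K}\|\tilde M\|<\infty .
$$

### 2.3 Divided differences

For a function $g$ of one complex variable and distinct points $a,b,c$, write

$$
g[a,b]=\frac{g(b)-g(a)}{b-a},\qquad g[a,b,c]=\frac{g[a,c]-g[a,b]}{c-b}.
$$

If $A$ is matrix-valued and $x$ is vector-valued, adding and subtracting $A(b)x(a)$ gives the product rule

$$
(Ax)[a,b]=A[a,b]\,x(a)+A(b)\,x[a,b]. \tag{2}
$$

No regularity of $A$ or $x$ is needed here.

## 3 Theoretical guarantees

**Theorem 1 (Holomorphy of parametric graph diffusion).** *Let Assumption 1 hold, and let $f(y)=u(T,y)$, $y\in\mathcal U$, be the parameter-to-solution map of (1). Then $\tilde f(z):=\tilde u(T,z)$ extends $f$ to $\mathcal K$ and is holomorphic in $\mathring{\mathcal K}$. For every nonempty compact $\mathcal H\subseteq\mathcal K$,*

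$$
\sup_{z\in\mathcal H}\|\tilde f(z)\|\le\|u_0\|\exp\left(\int_0^T\sup_{z\in\mathcal H}\|\tilde M(t,z)\|\,dt\right)<\infty. \tag{3}
$$

The bound in [2, Theorem 1] has a factor 2 in front of the integral, so it follows from (3).

*Proof.* Since $\tilde C=C$ on $[0,T]\times\mathcal U$, we have $\tilde f=f$ on $\mathcal U$. We prove the bound first and then deduce holomorphy.

**Step 1: the uniform bound.** Suppose that $\dot w=Gw$ on $[0,T]$, where $G$ is a continuous square matrix of any size. Then

$$
\frac{d}{dt}\|w\|^2=2\operatorname{Re}(w^*Gw)\le2\|G\|\,\|w\|^2 .
$$

Hence $\|w(t)\|^2\exp(-2\int_0^t\|G\|)$ is nonincreasing, and

$$
\|w(T)\|\le\|w(0)\|\exp\left(\int_0^T\|G(t)\|\,dt\right). \tag{4}
$$

Taking $G=\tilde M(\cdot,z)$ for each $z\in\mathcal H$ gives (3), whose integrand is continuous and at most $L$.

**Step 2: the same bound gives holomorphy.** Fix $z\in\mathring{\mathcal K}$ and $j$. Choose $r>0$ such that $z+r\zeta e_j\in\mathring{\mathcal K}$ for $|\zeta|\le2$. Suppressing the time variable, put

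$$
A(\zeta)=\tilde M(t,z+r\zeta e_j),\qquad x(\zeta)=\tilde u(t,z+r\zeta e_j).
$$

Let $a=0$, $b$, $c$ be distinct points of the unit disc. Taking divided differences in $\dot x=Ax$ gives

$$
\frac{d}{dt}
\begin{pmatrix}x(a)\\ x[a,b]\\ x[a,b,c]\end{pmatrix}
=
\begin{pmatrix}
A(a)&0&0\\
A[a,b]&A(b)&0\\
A[a,b,c]&A[b,c]&A(c)
\end{pmatrix}
\begin{pmatrix}x(a)\\ x[a,b]\\ x[a,b,c]\end{pmatrix}. \tag{5}
$$

The second row is (2). The third follows by regarding the second as a function of $b$ and applying (2) at the points $b,c$. Divided differences are finite linear combinations of values, so they commute with $d/dt$, and the matrix in (5) is continuous in $t$. The initial value is $(u_0,0,0)$.

By Cauchy's integral formula,

$$
A(\zeta)=\frac1{2\pi i}\oint_{|\omega|=2}\frac{A(\omega)}{\omega-\zeta}\,d\omega ,\qquad|\zeta|\le 1.
$$

Taking divided differences in $\zeta$ replaces the kernel $\frac1{\omega-\zeta}$ by $\frac1{(\omega-a)(\omega-b)}$, by $\frac1{(\omega-b)(\omega-c)}$, or by $\frac1{(\omega-a)(\omega-b)(\omega-c)}$. All these kernels have modulus at most 1. So each of the six blocks in (5) has norm at most $2L$, and the whole matrix has norm at most $12L$.

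Applying (4) to (5), we obtain at time $T$

$$
\big\|x[0,c]-x[0,b]\big\|=|c-b|\,\big\|x[0,b,c]\big\|\le|c-b|\,e^{12LT}\|u_0\| .
$$

By the Cauchy criterion, $x[0,b]=\big(\tilde f(z+rbe_j)-\tilde f(z)\big)/b$ converges as $b\to0$ in $\mathbb C$. Thus $\tilde f$ is holomorphic in $\mathring{\mathcal K}$. ∎

The following remarks and example are not needed for the proof.

**Remark 1 (Continuity up to the boundary).** The same device shows that $\tilde f$ is continuous on all of $\mathcal K$. Let $z,z'\in\mathcal K$ and $\varepsilon>0$ satisfy $\|\tilde M(t,z')-\tilde M(t,z)\|\le\varepsilon$ for all $t$. The pair

$$
\Big(\tilde u(\cdot,z),\ \big(\tilde u(\cdot,z')-\tilde u(\cdot,z)\big)/\varepsilon\Big)
$$

solves a triangular system with diagonal blocks $\tilde M(\cdot,z)$ and $\tilde M(\cdot,z')$ and lower block $(\tilde M(\cdot,z')-\tilde M(\cdot,z))/\varepsilon$. Hence (4) gives

$$
\|\tilde f(z')-\tilde f(z)\|\le\varepsilon\, e^{(2L+1)T}\|u_0\|,
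$$

and continuity follows from the uniform continuity of $\tilde M$.

**Remark 2 (Convergence of polynomial surrogates).** The best $s$-term, least squares and compressed sensing estimates in [2, Corollaries 1–3] use the solution map only through its holomorphy and its supremum on a Bernstein polyellipse. They therefore hold with their constant $B$ replaced by the right-hand side of (3).

**Example 1 (A single edge).** Take $d=1$, two nodes joined by an edge of weight 1, and $u_0=(1,-1)^\top$. Let all entries of $C(t,y)$ equal $\gamma(t,y)$. Then

$$
M=\gamma\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\qquad\|M\|=2|\gamma|,\qquad f(y)=e^{-2I(y)}u_0,\qquad I(y)=\int_0^T\gamma(t,y)\,dt .
$$

(i) *The bound is sharp.* Let $\gamma(t,y)=y$, $\mathcal K=\{|z|\le2\}$ and $\mathcal H=[-1,1]$. Both sides of (3) equal $e^{2T}\|u_0\|$.

(ii) *The real-variable analogue fails.* Let $\gamma(t,y)=t\arctan(y/t^2)$ for $t>0$ and $\gamma(0,y)=0$. This function is continuous on $[0,T]\times[-1,1]$ and real analytic in $y$ for every $t$. The quotient $\gamma(t,y)/y$ is nonnegative and, for $t>0$, tends to $1/t$ as $y\to0$. By Fatou's lemma $I(y)/y\to\infty$, so $f$ is not differentiable at 0. Some complex-analytic input, here Cauchy's formula, is therefore unavoidable.

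## 4 Comparison with existing proofs

### 4.1 The Volterra lemma

Our Step 1 is the energy computation in Step 2 of [2]. We carry it out at fixed $z$, so no supremum has to be differentiated, and taking the square root halves the exponent. Identity (5) and the bound on its blocks replace the rest of that argument: the Volterra lemma, its proof and the verification of its hypotheses.

### 4.2 The Peano–Baker series

This proof sets $v_0=u_0$ and $v_{k+1}(t,z)=\int_0^t\tilde M(s,z)v_k(s,z)\,ds$. It then has five things to establish:

1. each $v_k$ is jointly continuous;
2. each $v_k$ is holomorphic in $z$, by a theorem on parameter-dependent integrals (Morera and Fubini);
3. the $v_k$ decay factorially, so $\sum_kv_k$ converges uniformly;
4. the sum can be integrated termwise, so it solves (1);
5. the sum is holomorphic, by Weierstrass's convergence theorem.

Proofs by Euler polygons, or by a fixed point in a Banach space of holomorphic functions, likewise need a convergent scheme and a theorem on limits of holomorphic functions.

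None of these steps occurs in our proof. Beyond inequality (4), which is the bound being asserted, it uses the product rule (2) and Cauchy's formula for the given matrix $\tilde M$. It interchanges no limits, and it does not need to know that the solution is continuous, or even measurable, in $z$.

With its supporting theorems quoted, the series proof is about as long as ours. The saving is in what must be known and verified. The series also constructs the solution of (1), whereas we take that solution as given, as the statement of the theorem does.

### 4.3 The variational equation

This route is the closest to ours. It needs control of $\partial_{z_j}\tilde M$ uniformly in $t$, which again comes from Cauchy's formula. It then invokes an existence theorem for

$$
\dot v=\tilde Mv+(\partial_{z_j}\tilde M)\tilde u,\qquad v(0)=0,
$$

and uses an inhomogeneous Gronwall inequality to show that $\tilde u(\cdot,z+he_j)-\tilde u(\cdot,z)-hv=o(|h|)$.

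Comparing two difference quotients with each other removes the candidate derivative $v$, its existence theorem and the separate remainder estimate. System (5) never has to be solved, since its unknowns are linear combinations of three solutions of (1).

## 5 Conclusion

The holomorphy and the boundedness of the solution map for parametric graph diffusion both follow from the energy inequality (4). The link between them is that divided differences of solutions of a linear system again solve a linear system. The graph enters only through the regularity of $\tilde M$, so the proof applies unchanged to any finite linear system whose matrix is continuous on $[0,T]\times\mathcal K$ and holomorphic in $\mathring{\mathcal K}$.
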